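# Confidence Bands for Functions of Unknown Bandwidth: The Exact Limit of Certification from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonasymptotic confidence bands for band-limited functions take the bandwidth as an input, and a cautious overestimate makes them uninformative below the corresponding Nyquist rate. This paper shows that random inputs remove this barrier, and locates the true limit exactly. We construct a simultaneous band that is valid for every sample size, every symmetric noise and every bandwidth up to a bound $B$, and whose width adapts to the unknown true bandwidth and noise level. Without noise, $n$ random inputs in dimension $d$ allow $B$ to be of order $n^{2/d}\log n$, whereas fixed inputs fail at order $n^{1/d}$. Roughly the square root of the Nyquist number of samples is therefore enough. In every dimension, with vanishing or zero noise, we determine the critical value of $B$ with its constant, the optimal exponent of the width below it, and the optimal probability of success above it.

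## I. Introduction

A confidence band is only as trustworthy as the prior information behind it. Csáji and Horváth [1] showed that little such information is needed for *band-limited* functions observed at random inputs: the noise only has to be symmetric, and the kernel norm can be bounded from the sample. Their construction was refined in [2], [3] and proved consistent in [4].

All these works take the *bandwidth* as given. If it is underestimated, coverage is lost. If it is replaced by a safe upper bound $B$, the band retains every function of bandwidth $B$ and admissible norm that fits the data. It then needs on the order of $B^d$ samples on $[0,1]^d$, however simple the true function is.

One would like a band that is *honest*, meaning valid for all bandwidths up to $B$, and *adaptive*, meaning narrow when the true bandwidth $\eta$ is much smaller. In classical nonparametric regression these goals conflict [5]–[7], unless some functions are removed from the model [8], [9]. Sampling theory does not provide such a band either. Random sampling suppresses aliasing [10], but the sampling inequalities of [11] need more than the Nyquist number of samples. Spectrum-blind reconstruction [12] assumes that the occupied spectrum is small and does not verify it.

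In this paper we determine how far honest adaptation can go. For scalar inputs and noise-free outputs, the answer is governed by
$$E=n\log\frac n\eta,\qquad B_*=\frac{2n^2\log(n/\eta)}{\log(1/\alpha)},$$
where $\alpha$ is the risk probability. For $B<B_*$, the best width that an honest band attains with probability tending to one is
$$\exp\big(-(1-B/B_*)E+o(E)\big).$$
A single band attains it without knowing $\eta$. For $B>B_*$, the best probability of producing a correct and narrow band is asymptotically $\alpha^{1-B_*/B}$. By comparison, the Nyquist limit is $B=\pi n$. Theorem 3 gives this law in every dimension, and also for bands that must be valid under arbitrary symmetric noise.

The idea is to use the random inputs to bound the *volume* of the set where a fitted function is inaccurate. A band-limited function cannot grow much on a set of small volume, so this yields a simultaneous band. Coverage is over the random inputs, as in [1], and this is essential.

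We borrow several tools. The first volume bound is Wilks' tolerance argument [13]. Its sharpening resembles unique decoding in low-degree testing [14]. Lemma 3 uses the counting argument of the scenario approach [15]. The growth estimates rest on the Remez inequalities of [16], [17].

## II. Band-Limited Functions and Remez Inequalities

We write $|\cdot|$ for both the Euclidean norm and the Lebesgue measure, and $v_d$ for the volume of the unit ball. Let $\mathcal D=[0,1]^d$ and $\mathcal D_t=[t,1-t]^d$, and let $\mathcal P_j$ be the polynomials of total degree at most $j$.

### A. Paley–Wiener Spaces

Let $\mathcal H_B$ be the space of real $f\in\mathcal L^2(\mathbb R^d)$ whose Fourier transform, in angular frequency, vanishes outside the ball of radius $B$. It is a reproducing kernel Hilbert space, and
$$\|f\|_\infty^2\le v_d\,(B/2\pi)^d\,\|f\|_2^2 .\tag{1}$$
By Bernstein's inequality [18] and Taylor's formula, for every cube $Q$ of side $a$ and every $j\ge1$ there is a $p\in\mathcal P_j$ with
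$$\sup_Q|f-p|\le\|f\|_\infty\,(2\sqrt d\,Ba/j)^j .\tag{2}$$

We use two windows, the second of which is the continuous Dolph–Chebyshev window:
$$S(x)=\frac{\sin|x|}{|x|},\qquad W_{a,t}(x)=\frac{\cos\big(a\sqrt{|x|^2-t^2}\big)}{\cosh(at)} .$$
By the Paley–Wiener–Schwartz theorem, their spectra lie in the balls of radius $1$ and $a$. Both equal $1$ at the origin and are bounded by $1$. Moreover, $|S(x)|\le1/|x|$, and $|W_{a,t}(x)|\le2e^{-at}$ for $|x|\ge t$. Bandwidths add under multiplication.

### B. Growth on Small Sets

Let $T_j$ be the Chebyshev polynomial of degree $j$. We quote two results.

*Brudnyi and Ganzburg* [17]. Let $Q$ be a cube, let $A\subseteq Q$ have positive measure, and put $\zeta=(1-|A|/|Q|)^{1/d}$. Then every $p\in\mathcal P_j$ satisfies
$$\sup_Q|p|\le T_j\Big(\frac{1+\zeta}{1-\zeta}\Big)\sup_A|p|\le\Big(\frac{4d\,|Q|}{|A|}\Big)^j\sup_A|p| .\tag{3}$$

*Tikhonov and Yuditskii* [16]. If a $2\pi$-periodic trigonometric polynomial $P$ of degree at most $N$ satisfies $|P|\le1$ outside a set of length $s<2\pi$ in a period, then
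$$\|P\|_\infty\le T_{2N}\big(\sec(s/4)\big).\tag{4}$$

For $M>0$ and $0<\rho<t$, define the increasing function
$$\Gamma_{B,\rho}(\varepsilon)\doteq e^{B\rho}\,\varepsilon^{1-\rho/t}\,(4M)^{\rho/t},\qquad\varepsilon\ge0 .$$
Note that $\Gamma_{B,\rho}(\varepsilon)\ge\min\{\varepsilon,4M\}$.

**Lemma 1.** *Let $F\in\mathcal H_B$ and $\|F\|_\infty\le2M$. If the set $\{u:|u-x|\le t,\ |F(u)|>\varepsilon\}$ has volume at most $v_d\rho^d$, then $|F(x)|\le\Gamma_{B,\rho}(\varepsilon)$.*

*Proof.* The case $\varepsilon\ge2M$ is trivial, and $\varepsilon=0$ follows by a limit. Let $0<\varepsilon<2M$.

As in [17], we first restrict $F$ to a line. For a unit vector $\theta$, let $\Lambda(\theta)$ be the length of $\{\tau\in[-t,t]:|F(x+\tau\theta)|>\varepsilon\}$. Polar coordinates show that the volume in the statement is at least $v_d$ times the average of $(\Lambda(\theta)/2)^d$. Hence $\Lambda(\theta)\le2\rho$ for some $\theta$.

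Let $a=t^{-1}\log(4M/\varepsilon)$ and $c>0$. With univariate windows, put
$$G(\tau)=F(x+\tau\theta)\,W_{a,t}(\tau)\,S(c\tau)^2 .$$
Then $G(0)=F(x)$, $G(\tau)=O(\tau^{-2})$, and $G$ has bandwidth at most $B'=B+a+2c$. Since $|G|\le\varepsilon$ for $|\tau|\ge t$, the set $\{|G|>\varepsilon\}$ has length at most $2\rho$.

By Poisson summation, $\sum_{l\in\mathbb Z}G(\tau+lT)$ is a $T$-periodic trigonometric polynomial of degree at most $N=\lfloor B'T/2\pi\rfloor$. As $T\to\infty$, it differs from $G$ by $o(1)$, uniformly on $[-T/2,T/2]$. Thus (4) gives
$$|F(x)|\le\lim_{T\to\infty}\varepsilon\,T_{2N}\big(\sec(\pi\rho/T)\big)=\varepsilon\cosh(B'\rho).$$
Letting $c\to0$, we obtain $|F(x)|\le\varepsilon e^{(B+a)\rho}=\Gamma_{B,\rho}(\varepsilon)$. ∎

## III. Honest and Adaptive Confidence Bands

### A. Main Assumptions

For a fixed, known $\delta_0>0$, we use the $d$-variate form of the model class of [1]:
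$$\mathcal F(B)\doteq\Big\{f\in\mathcal H_B:\ \sup_{\mathcal D}|f|\le1,\ \int_{\mathbb R^d\setminus\mathcal D}f^2\le\delta_0\Big\}.$$

**A0.** *The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., $x_i$ is uniform on $\mathcal D$, and $y_i=f_*(x_i)+\xi_i$.*

**A1.** *One of two noise models is adopted. In the noise-free model, $\xi_i=0$, and we set $\chi=1$. In the symmetric model, the law of $\xi_i$ given $x_i$ is symmetric about zero and otherwise arbitrary, and we set $\chi=1/2$.*

**A2.** *$f_*\in\mathcal F(B)$ for a known, possibly very large, $B\ge1$.*

The constant $\chi$ is a lower bound on the probability that a discrepancy is visible. Indeed, for any function $g$,
$$|f_*(x)-g(x)|>\varepsilon\ \Longrightarrow\ \mathbb P\big(|y_i-g(x_i)|>\varepsilon\mid x_i=x\big)\ge\chi .\tag{5}$$
From now on $M^2\doteq(1+\delta_0)\,v_d\,(B/2\pi)^d$, so that $\|f_*\|_\infty\le M$ by (1).

### B. Objectives

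A band assigns a data-dependent, possibly randomized, interval $I(x)$ to each $x\in\mathcal D$. It *covers* $f$ if $f(x)\in I(x)$ for all $x\in\mathcal D$. Given $\alpha\in(0,1)$, it is *honest* if it covers $f_*$ with probability at least $1-\alpha$ whenever A0–A2 hold. All events concerning bands are assumed measurable.

We measure performance at functions in the smaller class $\mathcal F(\eta)$, with noises that are independent of the inputs and uniform on $[-\sigma,\sigma]$. The value $\sigma=0$ is allowed, and it is required in the noise-free model. Fix a closed cube $\mathcal C$ of positive volume in the interior of $\mathcal D$. The best probability of *certifying accuracy $w$* is
$$\Pi_n(w)\doteq\sup_{I\text{ honest}}\ \inf_{f\in\mathcal F(\eta)}\ \mathbb P_f\Big(I\text{ covers }f,\ \ \sup_{x\in\mathcal C}|I(x)|\le w\Big).$$
The bands in this supremum may depend on $\eta$ and $\sigma$. The band of Section IV does not.

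In asymptotic statements, $d,\alpha,\delta_0,\mathcal C$ are fixed, while $\eta,\sigma,B$ may vary with $n$ as follows.

**A3.** *$\sigma\to0$, and $1\le\eta\le\min\{B,n^{\gamma/d}\}$ for a fixed $\gamma<1$.*

The *accuracy exponent* $E$ and the *critical bandwidth* $B_*$ are defined by
$$k\doteq(d!\,n)^{1/d},\qquad L\doteq\log\frac{n^{1/d}}{\eta},\qquad E\doteq\min\Big\{kL,\ \log\frac1\sigma\Big\},$$
$$B_*\doteq E\,\Big(\frac{\chi\,v_d\,n}{\log(1/\alpha)}\Big)^{1/d}.\tag{6}$$
Under A3, $L$ is of order $\log n$ and $E\to\infty$.

## IV. Confidence Bands: Construction

The band has five tuning parameters: a hold-out size $1\le m<n$, a pilot bandwidth $b\le B$, a number $J$ of pilots, a margin $t>0$, and a risk $\beta\in(0,\alpha)$. Define $q,\rho_1,\rho$ by
$$q=\frac{\log(J/\beta)}m,\qquad v_d\rho_1^d=2q,\qquad v_d\rho^d=\frac1{\chi n}\log\frac1{\alpha-\beta}.\tag{7}$$
We assume $\max\{\rho,\rho_1\}<t$. Otherwise we return the trivial band $[-1,1]$.

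### A. Pilot Estimates

For $j=0,\dots,J-1$, let $g_j$ solve
$$\begin{aligned}\text{minimize}\quad&\max_{i\le n-m}|y_i-g(x_i)|\\ \text{subject to}\quad&g\in\mathcal H_{b/2^j},\quad\|g\|_2^2\le1+\delta_0 .\end{aligned}\tag{8}$$
By the representer theorem, this is a convex problem in $n-m$ variables. Let $\hat g$ be the pilot with the smallest maximal residual on the *whole* sample, and put
$$\hat\varepsilon\doteq\max_{i\le n}|y_i-\hat g(x_i)| .$$

### B. Bounding the Volume of the Error Set

For $\varepsilon\ge0$, consider the deterministic set
$$\mathcal G(\varepsilon)\doteq\big\{g\in\mathcal H_b:\ \|g\|_2^2\le1+\delta_0,\ \ \mathbb P(|y_1-g(x_1)|>\varepsilon)\le q\big\},$$
which increases with $\varepsilon$. Its members are bounded by $M$. Put
$$\Delta(\varepsilon)\doteq2\varepsilon+\Gamma_{b,\rho_1}(4\varepsilon).$$

The hold-out sample bounds the volume of the error set at scale $1/m$. For the sharp constant, however, almost all observations must serve both for fitting and for checking. The next lemma allows this, simultaneously for all values of $\hat\varepsilon$.

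**Lemma 2.** *Under A0–A2, $\mathbb P(\hat g\in\mathcal G(\hat\varepsilon))\ge1-\beta$. Moreover, with probability at least $1-\alpha$, we have both $\hat g\in\mathcal G(\hat\varepsilon)$ and*
$$\big|\{x\in\mathcal D_t:|f_*(x)-\hat g(x)|>\Delta(\hat\varepsilon)\}\big|\le v_d\rho^d .\tag{9}$$

*Proof.* The first claim is trivial if $q\ge1$. Otherwise, condition on the first $n-m$ pairs, and let $e_j$ be the smallest $\varepsilon$ with $g_j\in\mathcal G(\varepsilon)$. Each hold-out residual of $g_j$ is at least $e_j$ in absolute value with probability at least $q$. Hence all of them are smaller with probability at most $e^{-qm}=\beta/J$. A union bound over $j$ proves the first claim.

Call $\varepsilon\ge0$ *deceptive* if some $g\in\mathcal G(\varepsilon)$ satisfies
$$\big|\{x\in\mathcal D_t:|f_*(x)-g(x)|>\Delta(\varepsilon)\}\big|>v_d\rho^d .\tag{10}$$
This notion does not depend on the sample. If no level is deceptive, we are done. Otherwise, deceptive levels are at most $M$, because $|f_*-g|\le2M$. Fix a deceptive level $\varepsilon_0$ that is at least half of their supremum, and a $g_0\in\mathcal G(\varepsilon_0)$ satisfying (10) at that level.

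Suppose that $\hat g\in\mathcal G(\hat\varepsilon)$ and (9) fails. Then $\hat\varepsilon$ is deceptive, so $\hat\varepsilon\le2\varepsilon_0$, and both $\hat g$ and $g_0$ belong to $\mathcal G(2\varepsilon_0)$. Therefore $|\hat g-g_0|\le4\varepsilon_0$ on $\mathcal D$, outside a set of volume at most $2q$. Lemma 1 gives $|\hat g-g_0|\le\Gamma_{b,\rho_1}(4\varepsilon_0)$ on $\mathcal D_t$. Consequently,
$$|y_i-g_0(x_i)|\le\Delta(\varepsilon_0)\quad\text{for all } i\le n\text{ with }x_i\in\mathcal D_t .$$
Here $g_0$ and $\varepsilon_0$ are deterministic. By (5) and (10), this event has probability at most $\exp(-\chi nv_d\rho^d)=\alpha-\beta$. ∎

### C. Interval Endpoints

Table I converts the volume bound into a band.

**Table I. Pseudocode: confidence band for unknown bandwidth**

| | |
|---|---|
| *Input:* | Sample, bounds $B$ and $\delta_0$, risk $\alpha$, noise model $\chi$, tuning parameters. |
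| *Output:* | Intervals $I(x)$ for all $x\in\mathcal D$. |
| 1. | Compute $\rho_1$ and $\rho$ from (7). If $\max\{\rho,\rho_1\}\ge t$, return $I\equiv[-1,1]$. |
| 2. | Solve the problems (8), and compute $\hat g$ and $\hat\varepsilon$. |
| 3. | Set $r\doteq\Gamma_{B,\rho}(\Delta(\hat\varepsilon))$. |
| 4. | Return $I(x)=[\hat g(x)-r,\ \hat g(x)+r]$ on $\mathcal D_{2t}$, and $[-1,1]$ elsewhere. |

**Theorem 1.** *For every sample size, the band of Table I is honest. If $f_*\in\mathcal F(b)$, it covers $f_*$ with probability at least $1-\beta$.*

*Proof.* On the event (9), apply Lemma 1 to $f_*-\hat g\in\mathcal H_B$ at each $x\in\mathcal D_{2t}$. This gives $|f_*-\hat g|\le r$ there, which proves honesty.

If $\hat g\in\mathcal G(\hat\varepsilon)$, then (5) implies
$$\big|\{x\in\mathcal D:|f_*(x)-\hat g(x)|>\hat\varepsilon\}\big|\le2q .\tag{11}$$
For $f_*\in\mathcal F(b)$, Lemma 1 then gives $|f_*-\hat g|\le\min\{2M,\Delta(\hat\varepsilon)\}\le r$ on $\mathcal D_t$. ∎

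*Remark 1.* Only (5) was used about the noise, so a zero conditional median is enough. The input density may also be unknown, provided it is at least a known $h_0>0$ on $\mathcal D$. One then divides the two volumes in (7) by $h_0$.

### D. Width of the Band

We now take the default tuning
$$m=\Big\lceil\frac n{\log n}\Big\rceil,\quad b=\min\Big\{B,\frac{n^{1/d}}{\log^3n}\Big\},\quad J=\lceil\log_2n\rceil+1,\quad t=n^{-1/(2d)},\quad\beta=\frac\alpha n .$$
To analyze the pilots, we need to control polynomials from barely more points than their dimension.

**Lemma 3.** *Let $u_1,\dots,u_N$ be i.i.d. uniform on a cube $Q$, and let $\dim\mathcal P_j\le(1-\delta)N$ with $\delta\in(0,1)$. With probability at least $1-3^{-N}$,*
$$\sup_Q|p|\le\big(4d\cdot9^{1/\delta}\big)^j\max_{i\le N}|p(u_i)|\qquad\text{for all }p\in\mathcal P_j .$$

*Proof.* Let $\nu=\dim\mathcal P_j$. Almost surely, any $\nu$ of the points admit unique interpolation. Thus $\{p:\max_i|p(u_i)|\le1\}$ is a bounded polytope, and $\sup_Q|p|$ is maximized at a vertex. A vertex interpolates signs at $\nu$ of the points, and there are at most $\binom N\nu2^\nu\le3^N$ such choices.

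Fix one choice and condition on its $\nu$ points. If the interpolant has $\sup_Q|p|>(4d\cdot9^{1/\delta})^j$, then by (3) the set $\{|p|\le1\}$ occupies at most a fraction $9^{-1/\delta}$ of $Q$. The other $N-\nu\ge\delta N$ points all fall in it with probability at most $9^{-N}$. A union bound completes the proof. ∎

**Theorem 2.** *Assume A0–A3, $|\xi_i|\le\sigma$ and $\log B=O(\log n)$. For each fixed $\delta>0$, the default band satisfies*
$$r\le\exp\big(-(1-\delta)E+B\rho\big)$$
*with probability tending to one, uniformly over $f_*\in\mathcal F(\eta)$. Here $B\rho=(1+o(1))\,EB/B_*$.*

*Proof.* The formula for $B\rho$ follows from (6) and (7). Since $\rho_1=O(n^{-1/d}\log^2n)$ and $\rho=O(n^{-1/d})$, we have $b\rho_1\to0$ and $(\rho+\rho_1)t^{-1}\log n\to0$. Hence $r\le Ce^{B\rho}\hat\varepsilon^{\,1-o(1)}$ whenever $\hat\varepsilon\le1$. As $\delta$ is arbitrary, it suffices to show that $\hat\varepsilon\le e^{-(1-5\delta)E}$ with probability tending to one, for $\delta<1/5$.

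For large $n$, one pilot $g$ is computed with a bandwidth in $[\eta,2\eta]$, and $f_*$ is feasible in its problem (8). Thus $F=f_*-g\in\mathcal H_{2\eta}$ satisfies $|F(x_i)|\le2\sigma$ for $i\le n-m$. Also, $\|F\|_\infty\le C\sqrt n$ by (1). Set
$$j=\Big\lceil\frac{(1-2\delta)E}L\Big\rceil+\Big\lceil\frac d{1-\gamma}\Big\rceil,\qquad a=\frac{j+\log^2n}{(1-\delta)k}.$$
Then $j=o(E)$ and $jL\ge(1-2\delta)E+\log n$. Since $E\le kL$, we have $a\le1$ for large $n$.

Cover $\mathcal D$ by $O(n)$ cubes of side $a$ contained in $\mathcal D$. The expected number of training inputs in each is
$$(n-m)a^d=(1-o(1))\frac{(j+\log^2n)^d}{d!\,(1-\delta)^d},$$
whereas $\dim\mathcal P_j\le(j+d)^d/d!$. By Chernoff's bound, with probability tending to one, each cube contains $N\ge c\log^2n$ training inputs with $\dim\mathcal P_j\le(1-\delta/2)N$. A union bound shows that Lemma 3, with $\delta/2$ in place of $\delta$, then applies to all cubes with probability tending to one. This event depends only on the inputs.

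By (2), on each cube $F$ is approximated by a member of $\mathcal P_j$ with error
$$\tau\le C\sqrt n\,\big(Ce^{-L}\log^2n\big)^j\le e^{-(1-3\delta)E}$$
for large $n$. Therefore
$$\sup_{\mathcal D}|F|\le\tau+e^{O(j)}(2\sigma+\tau)\le e^{-(1-4\delta)E}.\tag{12}$$
Finally, $\hat\varepsilon\le\sigma+\sup_{\mathcal D}|F|$ and $\sigma\le e^{-E}$. ∎

*Remark 2.* The shrinking boundary layer can be filled at no extra risk. For positive $\varepsilon\in[\hat\varepsilon,M]$, put
$$j=\lceil\log(2M/\varepsilon)\rceil,\qquad a=\min\{1,\ j/(6\sqrt d\,B)\},\qquad\zeta=(2q)^{1/d}/a .$$
By (2), on each cube of side $a$ the function $f_*-\hat g$ is within $\varepsilon$ of $\mathcal P_j$. If $\zeta\le1/4$, then (11) and the first inequality of (3) give
$$\sup_{\mathcal D}|f_*-\hat g|\le3\varepsilon\,e^{3j\sqrt\zeta}.$$
The smallest such bound can serve as the half-width outside $\mathcal D_{2t}$. In the setting of Theorem 2, suppose that $E\ge\log n$ and $B\le B_*/\log^3n$. The choice $\varepsilon=e^{-(1-\delta)E}$ then makes $j$ of order $E$ and $\zeta\to0$. The width is thus at most $e^{-(1-o(1))E}$ on the whole of $\mathcal D$.

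## V. Confidence Bands: Optimality

We now show that no honest band improves on the term $B\rho$ in Theorem 2. Assume A3 and $B/B_*\to\vartheta\in(0,\infty]$. Fix $\kappa\in[0,1)$, and put
$$w\doteq\tfrac14e^{-\kappa E},\qquad\lambda\doteq\Big(\frac{1-\kappa}\vartheta\Big)^d\log\frac1\alpha .$$
Fix $\lambda'>\lambda$, and define $R$ by $\chi nv_dR^d=\lambda'$. By (6), there is a $\delta>0$ such that $BR\ge(1-\kappa+2\delta)E$ for large $n$.

### A. Hiding a Bump

By passing to subsequences, we may assume that one of two cases holds for all $n$:

- (a) $E=kL$. We put $\ell=(d+1)\lceil k\rceil$.
- (b) $E=\log(1/\sigma)$. We put $\ell=d+1$.

In both cases $\ell=o(E)$. Consider the bump
$$u(x)\doteq2w\;W_{B-\ell/R,\,R}(x)\;S(x/R)^\ell .$$
It belongs to $\mathcal H_B$, and satisfies $u(0)=2w$, $|u|\le1/2$ and $\|u\|_2\to0$. For large $n$,
$$|u(x)|\le e^{-(1+\delta)E}\,(R/|x|)^\ell\qquad\text{if }|x|\ge R .\tag{13}$$

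Let $z$ be uniform on $\mathcal C$ and independent of $X=(x_1,\dots,x_n)$. The tail of the bump centered at $z$ takes the values
$$c_i\doteq u(x_i-z)\,\mathbb I(|x_i-z|\ge R)$$
at the inputs. These values are tiny, but exact data could still reveal them. The next lemma absorbs them into the low-frequency part or into the noise. Below, $\xi$ is a vector of i.i.d. uniform variables on $[-\sigma,\sigma]$, independent of $(X,z)$.

**Lemma 4.** *There is a random $f\in\mathcal H_\eta$, independent of $(X,z,\xi)$, with $\|f\|_2+\|f\|_\infty\to0$ in probability, and a pair $(f',\xi')$ with the same conditional law as $(f,\xi)$ given $(X,z)$, such that with probability tending to one*
$$f'(x_i)+\xi_i'+c_i=f(x_i)+\xi_i\quad(i\le n),\qquad|f'(z)-f(z)|<w .\tag{14}$$

*Proof.* *Case (b).* Take $f=f'=0$. Given $(X,z)$, the total variation distance between the laws of $\xi$ and $\xi-c$ is at most $\sum_i|c_i|/(2\sigma)$. By (13), its expectation is $O(nR^de^{-\delta E})=o(1)$. A maximal coupling gives $\xi'=\xi-c$ with probability tending to one.

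*Case (a).* Take $\xi'=\xi$. Write $j=\lceil k\rceil$ and
$$\psi(x)=S\big(\eta x/(j+d)\big)^{j+d},\qquad V=\{\psi p:p\in\mathcal P_j\}\subset\mathcal H_\eta .$$
Then $n<\dim V=O(n)$. Since $\eta=o(j)$, we have $2^{-j-d}\le\psi\le1$ on $\mathcal D$ for large $n$.

Suppose that $p\in\mathcal P_j$ and $\sup_{\mathcal D}|p|=1$. Chebyshev's growth bound on lines through the center of $\mathcal D$ gives $|p(x)|\le(C(1+|x|))^j$. With $A=(j+d)/\eta=e^{L+O(1)}$, it follows that
$$|\psi(x)p(x)|\le(CA)^j\min\{1,(A/|x|)^d\}.$$
Hence
$$\|\psi p\|_2\le e^{jL+O(j)}=e^{E+o(E)} .\tag{15}$$

Let $f$ be $n^{-2}$ times a standard Gaussian vector of $V$, for the $\mathcal L^2$ inner product. With probability tending to one, $\|f\|_2\le1/n$, and then $\|f\|_\infty=O(n^{-1/2})$ by (1).

For each $i$, choose $p_i\in\mathcal P_j$ that vanishes at all inputs other than $x_i$ and has $\sup_{\mathcal D}|p_i|=1$. Choose it as a measurable function of those other inputs. Let
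$$U_i=\big|\{x\in\mathcal D:|p_i(x)|\le|p_i(x_i)|\}\big| .$$
Since $x_i$ is independent of $p_i$, we have $\mathbb P(U_i\le s)\le s$ for all $s$. Thus $\mathbb E\,U_i^{-d/(d+1)}\le d+1$. Also, (3) gives $|p_i(x_i)|\ge(U_i/4d)^j$.

Inputs with a small $U_i$ are costly to correct, but they are unlikely to be near $z$. Indeed, integrating over $z$ first, the event
$$|x_i-z|\ge\frac R{\log n}\,U_i^{-1/(d+1)}\quad\text{for all }i\le n$$
fails with probability at most $(d+1)\,nv_dR^d/(|\mathcal C|\log^dn)=o(1)$. On this event, (13) and $\ell=(d+1)j$ give
$$|c_i|\le e^{-(1+\delta)E}(\log n)^\ell\,U_i^{\,j} .$$

Now define
$$h\doteq\sum_{i=1}^n\frac{c_i}{\psi(x_i)p_i(x_i)}\;\psi p_i\ \in V,$$
so that $h(x_i)=c_i$. In each coefficient the powers of $U_i$ cancel. Since $\ell\log\log n=o(E)$, every coefficient is at most $e^{-(1+\delta)E+o(E)}$ in absolute value. Using (15) and $\log n=o(E)$, we get
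$$n^2\|h\|_2\to0,\qquad\sup_{\mathcal D}|h|<w\quad\text{for large }n .$$
Given $(X,z)$, the laws of $f$ and $f-h$ are within total variation distance $n^2\|h\|_2$. A maximal coupling gives $f'=f-h$ with probability tending to one, and (14) follows. ∎

### B. The Exact Limit

**Theorem 3.** *Assume A3, in either noise model, and let $B/B_*\to\vartheta\in[0,\infty]$. Then for every $\kappa\in[0,1)$,*
$$\lim_{n\to\infty}\Pi_n\big(\tfrac14e^{-\kappa E}\big)=\begin{cases}1,&\vartheta\le1-\kappa,\\[1mm]\alpha^{\,1-((1-\kappa)/\vartheta)^d},&\vartheta>1-\kappa .\end{cases}$$
*If $\vartheta<1-\kappa$, the limit is attained by the default band of Table I, which uses neither $\eta$ nor $\sigma$.*

*Proof.* With $\lambda=\infty$ when $\vartheta=0$, the claimed limit is $\min\{1,\alpha e^\lambda\}$.

*Attainability.* If $\vartheta<\infty$, then $\log B=O(\log n)$. For $\vartheta<1-\kappa$, Theorem 2 gives $2r\le w$ with probability tending to one. Since $\eta\le b$ for large $n$, Theorem 1 gives coverage with probability at least $1-\alpha/n$ on $\mathcal F(\eta)$.

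Next let $0<\lambda\le\log(1/\alpha)$, and take any $\lambda''\in(0,\lambda)$. With probability $\alpha e^{\lambda''}$, run Table I with risk $e^{-\lambda''}$. Otherwise return $[-1,1]$. This band is honest. Whenever Table I is run, the previous case applies to it, so the probability of success tends to $\alpha e^{\lambda''}$. Let $\lambda''\uparrow\lambda$.

If $\lambda=0$, let $g$ solve (8) with bandwidth $\eta$. Return $g\pm w/2$ with probability $\alpha$, and $[-1,1]$ otherwise. This band is honest. The proof of (12) does not involve $B$, so the probability of success tends to $\alpha$.

*Converse.* Let $\lambda<\lambda'<\infty$, let $I$ be honest, and take the objects of Lemma 4. Let $s_1,\dots,s_n$ be i.i.d. Bernoulli variables with mean $\chi$, independent of everything else. Run $I$, with the same inputs and random seed, on the two output vectors
$$y_i=f(x_i)+\xi_i,$$
$$y_i'=f'(x_i)+u(x_i-z)+\Big[\xi_i'+\Big(\frac{s_i}\chi-1\Big)\,u(x_i-z)\,\mathbb I(|x_i-z|<R)\Big].$$
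The bracket vanishes in the noise-free model, and it is conditionally symmetric in the symmetric model. Given $(f',z)$, the second dataset therefore satisfies A0 and A1 with regression function $f'+u(\cdot-z)$. This function is in $\mathcal F(B)$ with probability tending to one. So the second band fails to cover it with probability at most $\alpha+o(1)$.

Let $\mathcal S$ be the event that the first band covers $f$ and has width at most $w$ on $\mathcal C$. Let $\mathcal A$ be the event that $s_i=0$ whenever $|x_i-z|<R$. If $\mathcal A$ and (14) hold, the two datasets coincide. If $\mathcal S$ holds as well, the upper endpoint at $z$ is at most
$$f(z)+w<f'(z)+u(0),$$
so the second band fails. Hence
$$\mathbb P(\mathcal S\cap\mathcal A)\le\alpha+o(1).\tag{16}$$

We have $\mathbb P(\mathcal A)=(1-\chi v_dR^d)^n\to e^{-\lambda'}$. For two independent copies of $(z,s)$, the two balls are disjoint with probability tending to one, so $\mathbb E[\mathbb P(\mathcal A\mid X)^2]\to e^{-2\lambda'}$. Thus $\mathbb P(\mathcal A\mid X)\to e^{-\lambda'}$ in mean square.

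The events $\mathcal S$ and $\mathcal A$ are conditionally independent given $X$. So (16) yields $\mathbb P(\mathcal S)\le\alpha e^{\lambda'}+o(1)$, uniformly in $I$. As $f\in\mathcal F(\eta)$ with probability tending to one, $\limsup\Pi_n(w)\le\alpha e^{\lambda'}$. Let $\lambda'\downarrow\lambda$. ∎

*Remark 3.* If $\sigma=0$, the exponent $E$ cannot be improved even when $\eta$ is known. Take the Gaussian $f$ of Lemma 4, and a $p\in\mathcal P_{\lceil k\rceil}$ with $\sup_{\mathcal D}|p|=1$ that vanishes at all inputs. By (3), $|\psi(x)p(x)|\ge e^{-O(k)}$ at some $x\in\mathcal C$. By (15), the conditional standard deviation of $f(x)$ given the data is at least $e^{-E-o(E)}$. So any interval of length $e^{-(1+\delta)E}$ contains $f(x)$ with vanishing probability. For $B=o(B_*)$, not knowing the bandwidth therefore costs nothing in the leading exponent.

*Remark 4.* Random inputs are indispensable. Fix any $n$ inputs, let $A$ be a large constant, and let $B\ge Cn^{1/d}$ with $C$ so large that $\mathcal C$ contains $n+1$ points $z_l$ of a grid with spacing $A/B$. Some combination
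$$F(x)=\sum_{l=0}^na_l\,S\Big(\frac{B(x-z_l)}{d+1}\Big)^{d+1},\qquad\max_l|a_l|=\tfrac34,$$
vanishes at all inputs. The summable decay of the terms gives $\|F\|_\infty\le1$, $\max_l|F(z_l)|\ge1/2$, and energy $o(1)$ outside $\mathcal D$. Hence $F\in\mathcal F(B)$ for large $n$, and it generates the same data as the zero function. A band that is honest *conditionally on the inputs* thus certifies accuracy $1/4$ at $f_*=0$ with probability at most $\alpha$.

## VI. Conclusions

We constructed a distribution-free confidence band with finite-sample coverage that needs only a crude upper bound on the bandwidth, and determined how crude this bound may be. The critical bandwidth (6) exceeds the Nyquist scale $n^{1/d}$ by a factor proportional to the number of digits to which the function can be learned. This factor has order $n^{1/d}\log n$ for exact data, and it is capped at order $\log(1/\sigma)$ by noise or rounding. Requiring validity under arbitrary symmetric noise lowers the critical bandwidth by exactly the factor $2^{1/d}$.

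The optimality results are asymptotic. They concern the leading exponent of the width in the interior of the domain, for vanishing or zero noise. The sharp constant at the boundary, and the corresponding law for other kernels, remain open.
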